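# A $\sqrt{\log n}$ Approximation Threshold for Sparse Shape Control via $L_\infty$ Loss under Restricted Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

In composite fuselage assembly, a few actuators must be placed so that the maximum gap between two structures is small. Du, Cao, Hunt, Huo and Shi model this task as sparse regression with the $\ell_\infty$ loss and study it under a restricted eigenvalue (RE) condition. We determine how close an efficient method can come to the best placement in the worst case.

Suppose that the design has $n$ rows, entries bounded by one, and RE constant $\gamma$ at sparsity $s$. For $M\ge s$, a polynomial-time algorithm finds $M$ actuators whose maximum gap is within a factor $1+10\sqrt{s\log(2n)/(\gamma M)}$ of the best gap with $s$ actuators. For every fixed $\gamma\le1/2$, the order of this factor is optimal unless P = NP.

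Our main result is that nearly the same barrier holds for two fixed orthogonal designs, the Walsh–Hadamard matrix and the real Fourier matrix of prime order. For these designs and $M=s$, the randomized exponential time hypothesis rules out a factor $\sqrt{\log n}/(\log\log n)^{C}$, where $C$ is an absolute constant. Under this hypothesis, best $M$-term Walsh and discrete trigonometric approximation in the maximum norm therefore have approximation threshold $(\log n)^{1/2-o(1)}$.

## 1 Introduction

Composite fuselage sections arrive with small dimensional errors, and actuators deform their edges before two sections are joined [2, 3]. Only a few actuators are available, so their positions must be selected from a larger set of candidates. Du et al. [1] argued that the selection should minimize the largest gap along the interface. They fit an $\ell_1$-penalized $\ell_\infty$ regression, tune the penalty until the allowed number of actuators remains, and refit the forces.

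Their work leaves two questions.

1. How does the gap of a computed placement compare with the gap of the best placement? The theory in [1] bounds estimation and prediction errors under an RE condition, but does not make this comparison.
2. How small can any efficient method make the ratio of the two gaps?

For orthonormal columns and the $\ell_2$ loss, it is optimal to keep the $M$ largest coefficients. For the $\ell_\infty$ loss, this rule can lose a factor of order $\sqrt M$, even in the trigonometric basis [4].

This paper answers both questions in the worst case, for designs with bounded entries that satisfy the RE condition. With $M\ge s$ actuators competing against the best $s$, the optimal polynomial-time ratio has order
$$1+\sqrt{\frac{s\log n}{\gamma M}}$$
for fixed $\gamma\le1/2$, unless P = NP. With no spare actuators the ratio is thus of order $\sqrt{\log n/\gamma}$. A constant ratio requires, and is attained with, a number of actuators of order $s\log n/\gamma$.

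This lower bound encodes a hard problem in the design matrix, so one might hope to escape it when the design is structured. Our main theorem shows that, for $M=s$ and under the randomized exponential time hypothesis, the Hadamard and Fourier matrices permit a gain of at most a power of $\log\log n$. The hard problem must now be encoded in the target vector alone. We do this by forcing a placement to contain certain frequencies. These frequencies can flatten the residual when the omitted columns describe a satisfying assignment of a formula, and cannot do so when the formula is far from satisfiable.

### 1.1 Notations

We write $\|\beta\|_0$ for the number of nonzero entries of $\beta$. The vector $\beta_T$ agrees with $\beta$ on $T$ and vanishes elsewhere. The $j$th column of $X$ is $X_j$, and $\|X\|_\infty=\max_{i,j}|X_{ij}|$. Logarithms are natural. The letters $c,c',C$ denote positive absolute constants.

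### 1.2 Outline

Section 2 describes the physical model and earlier work. Section 3 states the theorems, and Section 4 gives the algorithm. Section 5 constructs the hard targets for the Hadamard and Fourier designs. Section 6 concludes. The proofs are in the Appendix.

## 2 Physical model

In the linear elastic model of [1], fuselage $i\in\{1,2\}$ has initial deviation $\psi_i$ and displacement matrix $U_i$. Forces $F_i$ change its deviation to $\psi_i+U_iF_i$. Given a diagonal weight matrix $B$, put
$$Y=B(\psi_2-\psi_1),\qquad X=[BU_1,\,-BU_2],\qquad \beta=(F_1^T,F_2^T)^T.$$
The weighted gap after control is $Y-X\beta$. Let $X$ have $n$ rows and $p$ columns. The best use of $M$ actuators solves
$$\min_{\beta}\ \|Y-X\beta\|_\infty\quad\text{subject to}\quad\|\beta\|_0\le M. \tag{1}$$
Columns that agree up to sign, as happens when $U_1=U_2$, can be merged without changing the optimal value.

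Three lines of work bear on (1). The first is statistical. Du et al. [1] use the cone argument known from the Dantzig selector [5], and Yi and Neykov [6] obtain faster estimation rates under uniform noise. These results concern the recovery of a planted vector.

The second is nonlinear approximation. Rates of $M$-term trigonometric approximation in the uniform norm are known for many function classes [7, 8]. For an individual target and a bounded orthogonal system, Temlyakov [9] shows that a Chebyshev greedy algorithm matches the best $s$-term error in $L_q$, $2\le q<\infty$, up to a constant factor. It uses $C(q)\,s\log(s+1)$ terms.

The third is computational complexity. Sparse least squares is hard for general or coherent designs [10, 11, 12], and the role of the condition number is studied in [13]. Hardness of least squares says nothing about orthogonal designs, for which that problem is solved by sorting.

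## 3 Theoretical Results

### 3.1 Model in statistical language

For $1\le s\le p$, define the best gap with $s$ actuators by
$$\sigma_s(Y)=\min_{\|\beta\|_0\le s}\|Y-X\beta\|_\infty .$$
We seek an oracle inequality that compares a computed $M$-sparse fit with $\sigma_s(Y)$. The response $Y$ is arbitrary, and no noise model is assumed. After rescaling the forces, we assume throughout that $\|X\|_\infty\le1$. Inputs are rational. Trigonometric values are understood to be rounded to polynomially many bits.

### 3.2 Main results

#### 3.2.1 Restricted eigenvalue assumption

We use the condition of [1], imposed for every support of size at most $s$.

**Assumption 3.1** (RE$(s,\gamma)$). We have $n^{-1}\|X\nu\|_2^2\ge\gamma\|\nu\|_2^2$ whenever $\|\nu_{S^c}\|_1\le\|\nu_S\|_1$ for some set $S$ with $|S|\le s$.

Our normalization forces $\gamma\le1$.

#### 3.2.2 Maximum gap upper-bound

**Theorem 3.2.** Given $X$, $Y$ and $M\le p$, Algorithm 1 runs in deterministic polynomial time and returns $\beta$ with $\|\beta\|_0\le M$. For every $s\le M$ and $\gamma>0$ such that RE$(s,\gamma)$ holds,
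$$\|Y-X\beta\|_\infty\le\left(1+10\sqrt{\frac{s\log(2n)}{\gamma M}}\right)\sigma_s(Y).$$

The algorithm needs neither $s$ nor $\gamma$, and the case $M=s$ is allowed.

#### 3.2.3 Maximum gap lower-bounds

The next theorem shows that the dependence on $n$, $\gamma$ and $M/s$ is optimal simultaneously.

**Theorem 3.3.** There is an absolute constant $c>0$ with the following property. Fix $\gamma\in(0,1/2]$, and consider inputs $(X,Y,s)$ with $n$ sufficiently large, $\|X\|_\infty\le1$ and
$$\gamma I\preceq n^{-1}X^TX\preceq5\gamma I.$$
It is NP-hard to distinguish between the following cases:

(a) $\sigma_s(Y)\le1$;

(b) $\sigma_M(Y)\ge c\sqrt{s\log n/(\gamma M)}$ for every $M$ with $s\le M\le s(\log n)^2$.

These designs satisfy the RE condition at every sparsity level. For $M>s(\log n)^2$, the factor in Theorem 3.2 is already $1+o(1)$.

We now fix the design. The *Walsh–Hadamard matrix* of order $n=2^d$ has entries $(-1)^{\langle w,x\rangle}$, where $w,x\in\mathbb F_2^d$. For an odd prime $n$, the *real Fourier matrix* has rows indexed by $x\in\mathbb F_n$. Its columns are the constant $1$ and the functions $\cos(2\pi wx/n)$ and $\sin(2\pi wx/n)$ for $1\le w<n/2$. Both matrices have orthogonal columns, with $\gamma=1$ and $\gamma=1/2$ respectively.

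The *randomized exponential time hypothesis* (rETH) rules out bounded-error algorithms that decide 3-SAT with $N$ clauses in time $2^{o(N)}$. Counting clauses instead of variables is justified by [14].

**Theorem 3.4.** There is an absolute constant $C$ such that the following holds under rETH. Let $X$ range over the Walsh–Hadamard matrices, or over the real Fourier matrices of prime order. No randomized polynomial-time algorithm can, for all large $n$ and all inputs $(Y,M)$, return with probability at least $2/3$ a vector $\beta$ satisfying
$$\|\beta\|_0\le M,\qquad\|Y-X\beta\|_\infty\le\frac{\sqrt{\log n}}{(\log\log n)^{C}}\,\sigma_M(Y).$$

Theorem 3.2 gives the factor $O(\sqrt{\log n})$ for both families, so the exponent $1/2$ is exact.

## 4 Algorithm

The algorithm uses two linear programs and a rounding step. The first program is the constrained estimator of [1]. The second leaves a chosen set of coordinates unpenalized, as in [15]. The rounding is Maurey's sampling argument [16], derandomized by the hyperbolic cosine method [17].

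**Lemma 4.1.** Given $z\in\mathbb R^p$ and an integer $r\ge1$, one can find in $r$ greedy steps a vector $z'$, supported inside $\operatorname{supp}(z)$, such that
$$\|z'\|_0\le r,\qquad\|X(z-z')\|_\infty\le\|z\|_1\sqrt{2\log(2n)/r}.$$

To stay within the budget, we must divide it between large coefficients and rounding. The next lemma shows that a good division exists.

**Lemma 4.2.** Suppose that $\|\beta^*\|_0\le s$ and $\|\hat\beta-\beta^*\|_2\le\rho$. There is $r\in\{0,\dots,s\}$ such that the set $T$ of indices of the $s-r$ largest values $|\hat\beta_i|$ satisfies
$$\|\beta^*_{T^c}\|_1\le(2+\sqrt2)\rho\sqrt r.$$

Each $\sigma_s(Y)$ is the value of a linear program formed from part of the input. It is therefore zero or lies in $[2^{-L},\|Y\|_\infty]$, where $L$ is a known polynomial in the input length. Let $\mathcal G$ consist of zero and a geometric grid of ratio $1+1/(100p)$ that covers this interval.

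**Algorithm 1.** For each $\tau\in\mathcal G$ for which $\|Y-X\beta\|_\infty\le\tau$ is feasible, and each $j=0,\dots,M$:

1. Compute $\hat\beta\in\arg\min\{\|\beta\|_1:\|Y-X\beta\|_\infty\le\tau\}$.
2. Let $T$ index the $j$ largest values $|\hat\beta_i|$.
3. Compute $\tilde\beta\in\arg\min\{\|\beta_{T^c}\|_1:\|Y-X\beta\|_\infty\le\tau\}$.
4. Round $\tilde\beta_{T^c}$ to $z'$ by Lemma 4.1 with $M-j$ steps. If $j=M$, take $z'=0$.
5. Record $\tilde\beta_T+z'$.

Return the recorded vector with the smallest maximum gap. A final refit on its support, as in [1], cannot increase the gap.

## 5 Case study: Hadamard and Fourier designs

This section gives the construction behind Theorem 3.4.

### 5.1 Setting

**The formula.** We use Dinur's PCP theorem [18]. There are constants $\epsilon_0,c_0>0$ and a polynomial-time map that takes a 3-CNF formula with $N$ clauses to one with $m\le N(\log N)^{c_0}$ clauses, for large $N$. Satisfiable formulas remain satisfiable. Unsatisfiable formulas become *far from satisfiable*, meaning that every assignment satisfies at most $(1-\epsilon_0)m$ clauses. By repeating the clause list we may assume $m\ge N$. Throughout, $m$ is large.

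Let $\Omega$ be the set of pairs consisting of a clause and a satisfying assignment to its variables, as in [19]. Then $m\le|\Omega|\le7m$. Two elements *conflict* if they give some variable different values. Put
$$\ell=\lceil\sqrt m\log m\rceil,\qquad V=\Omega^\ell,\qquad P=|V|,\qquad t=m^\ell.$$
A set or tuple of members of $V$ is *consistent* if no two elements of $\Omega$ that occur in it conflict. A satisfying assignment gives a consistent subset of $V$ of size $t$.

**The design.** Choose an odd integer $r\sim\sqrt m/(\log m)^{c_0+3}$. Choose $n$, a power of two or a prime as required, with
$$(3P)^{1000r}\le n\le2(3P)^{1000r}.$$
Then
$$\log n=\Theta\!\left(\frac{m}{(\log m)^{c_0+1}}\right)=o(N),\qquad\frac{\sqrt{\log n}}{(\log\log n)^{c_0+4}}\le r\le\sqrt{\frac{\log n}{1000}}. \tag{2}$$

Write $G=\mathbb F_q^d$, with $q=2$ in the Hadamard case and $(q,d)=(n,1)$ in the Fourier case. Vectors in $\mathbb R^n$ are functions on $G$, and $\mathbb E$ denotes their average. Put
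$$\chi_w(x)=e^{2\pi i\langle w,x\rangle/q},\qquad\varphi_w=\operatorname{Re}\chi_w,\qquad\hat f(w)=\mathbb E f\bar\chi_w.$$
Each $\varphi_w=\varphi_{-w}$ is a column of $X$.

**The target.** For $v\in V$, draw independent uniform frequencies $w_v\in G$ and signs $\varepsilon_v\in\{\pm1\}$. For $k\in\mathbb F_q^V$, put $w(k)=\sum_vk_vw_v$ and $|k|=\sum_v|k_v|$, where $|k_v|$ is the least absolute value of an integer representative. Let $K_j=\{k:|k|\le j\}$. Since $|K_j|\le(3P)^j$,
$$|K_r|\le n^{0.001},\qquad|K_{2r}|\le n^{0.002},\qquad4P\le n^{0.001}.$$
For $k\ne0$ the frequency $w(k)$ is uniform. Hence, with probability $1-o(1)$,
$$w(k)\ne0\quad\text{for all }k\in K_{2r}\setminus\{0\}. \tag{3}$$
On this event $w$ is injective on $K_r$. Define
$$\mathcal F=\{w(k):k\in K_r,\ |k|\ne1,\ \operatorname{supp}(k)\text{ is consistent}\}.$$
This set is symmetric and contains zero. Let $\mathcal D$ be the set of distinct columns $\varphi_w$ with $w\in\mathcal F$. The target and the budget are
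$$Y=\sum_{v\in V}\varepsilon_v\varphi_{w_v}+n\sum_{\varphi\in\mathcal D}\varphi,\qquad M=|\mathcal D|+P-t. \tag{4}$$

A good fit must use every column in $\mathcal D$, so it must omit at least $t$ of the columns $\varphi_{w_v}$. It may adjust the coefficients on $\mathcal D$ to reduce the resulting error.

### 5.2 Results of the construction

If the omitted set is consistent, a Chebyshev polynomial flattens the error using only columns in $\mathcal D$.

**Proposition 5.1.** If the formula is satisfiable, then $\sigma_M(Y)\le4\sqrt{t\log n}/r$ with probability $1-o(1)$.

In the opposite case, few of these columns are useful for any omitted set.

**Lemma 5.2.** Suppose that the formula is far from satisfiable. For every $T\subset V$ with $|T|\ge t$ and every $j\ge8$, at most $(|T|/m)^j$ subsets of $T$ of size $j$ are consistent.

Tuples of length about $\sqrt m$ come from birthday repetition [20]. Braverman, Ko, Rubinstein and Weinstein [21] used entropy to prove a constant gap in edge density for a related graph. We need a vanishing density, and obtain it for 8-tuples by conditioning on random prefixes, in the spirit of [22].

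To bound the residual from below we use a Riesz product. The frequencies $w_v$ satisfy many long linear relations, so the usual product cannot be used directly. The next lemma gives a substitute for all large sets $T$ at once.

For $A\subset V$ and $b>0$, put $\pi_{A,b}(k)=\prod_{v\in\operatorname{supp}(k)}b\varepsilon_v$ if $k$ has entries in $\{0,\pm1\}$ and support in $A$. Put $\pi_{A,b}(k)=0$ otherwise.

**Lemma 5.3.** With probability $1-o(1)$, the following holds for every $T\subset V$ with $|T|\ge t$. Put $a=\sqrt{\log n/(500|T|)}$ and $\eta=n^{-0.009}$. There are a set $A\subset T$ with $|A|\ge|T|/2$ and even functions $f_b\ge0$, for $b\in\{a/8,2a/8,\dots,a\}$, such that

(i) $|\hat f_b(w(k))-\pi_{A,b}(k)|\le\eta$ for all $k\in K_r$;

(ii) $|\hat f_b(u)|\le b^2+\eta$ for all $u\notin\{0\}\cup\{\pm w_v:v\in A\}$.

A linear combination of these eight functions cancels the terms of order below eight, except the linear ones. Combining Riesz products in this way is a classical device; see Méla [23].

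**Proposition 5.4.** If the formula is far from satisfiable, then $\sigma_M(Y)\ge c\sqrt{t\log n}$ with probability $1-o(1)$.

The bounds in the two propositions differ by a factor of order $r$, which gives Theorem 3.4.

### 5.3 Discussions

Theorem 3.4 concerns equal budgets only. The target (4) can be fitted exactly with $t$ more columns, and we do not know whether the full trade-off of Theorem 3.3 holds for these fixed designs. A power of $\log\log n$ also remains between their upper and lower bounds.

All lower bounds here are worst-case statements, and the hard designs are not displacement matrices of actual fuselages. For a physical structure with closely spaced candidate positions, $\gamma$ may be small, and Theorem 3.2 is then correspondingly weak.

## 6 Conclusions

For bounded designs with a fixed RE constant $\gamma\le1/2$, the best polynomial-time guarantee for the maximum gap has order $1+\sqrt{s\log n/(\gamma M)}$, unless P = NP. Under rETH and with equal budgets, nearly the same barrier holds in the Hadamard and Fourier bases. Replacing the $\ell_2$ loss by the $\ell_\infty$ loss thus has a computational cost even when the columns are exactly orthogonal.

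## Appendix

Appendix A treats general designs. Appendix B treats the Hadamard and Fourier designs.

## A Proofs for general designs

### A.1 Proof of Lemma 4.1

The case $z=0$ is trivial, so we may assume $\|z\|_1=1$. Let $\zeta$ equal $\operatorname{sign}(z_j)X_j$ with probability $|z_j|$. It has mean $Xz$ and entries in $[-1,1]$. Put
$$\theta=\sqrt{2\log(2n)/r},\qquad\Psi(D)=\sum_{i=1}^n\cosh(\theta D_i).$$
By Hoeffding's lemma, the mean of $\Psi(D+\zeta-Xz)$ is at most $e^{\theta^2/2}\Psi(D)$.

Start from $D=0$. In each of $r$ steps, add the value of $\zeta-Xz$ that minimizes $\Psi$. At the end,
$$\tfrac12e^{\theta\|D\|_\infty}\le ne^{r\theta^2/2},$$
so $\|D\|_\infty\le\sqrt{2r\log(2n)}$. The average $z'$ of the chosen signed coordinate vectors satisfies $X(z'-z)=D/r$. ∎

### A.2 Proof of Lemma 4.2

Let $a_1\ge a_2\ge\cdots$ be the ordered values $|\hat\beta_i|$, and put $a_0=\infty$. Let $r\ge0$ be the least integer with $a_{s-r}>\rho/\sqrt{r+1}$. Write $S=\operatorname{supp}(\beta^*)$.

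If $|T\setminus S|\ge r+1$, then $\|\hat\beta-\beta^*\|_2>\rho$, a contradiction. Hence $|T\setminus S|\le r$, and so $|S\setminus T|\le2r$. This proves the claim when $r=0$.

When $r\ge1$, minimality gives $|\hat\beta_i|\le a_{s-r+1}\le\rho/\sqrt r$ for $i\notin T$. Therefore
$$\|\beta^*_{T^c}\|_1\le\|\hat\beta_{S\setminus T}\|_1+\|(\hat\beta-\beta^*)_{S\setminus T}\|_1\le2\rho\sqrt r+\rho\sqrt{2r}.\qquad∎$$

### A.3 Proof of Theorem 3.2

Let $\beta^*$ attain $\sigma_s(Y)$, and let $S$ be its support. Choose $\tau\in\mathcal G$ with
$$\sigma_s(Y)\le\tau\le\Big(1+\frac1{100p}\Big)\sigma_s(Y).$$
Since $\beta^*$ is feasible, $\|\hat\beta\|_1\le\|\beta^*\|_1$. Thus $\nu=\hat\beta-\beta^*$ satisfies $\|\nu_{S^c}\|_1\le\|\nu_S\|_1$. Also $\|X\nu\|_\infty\le2\tau$, so the RE condition gives $\|\nu\|_2\le\rho:=2\tau/\sqrt\gamma$.

Take $r$ from Lemma 4.2 and consider the iteration $j=s-r$. By optimality in step 3,
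$$\|\tilde\beta_{T^c}\|_1\le\|\beta^*_{T^c}\|_1\le(2+\sqrt2)\rho\sqrt r.$$
If $r=0$, rounding causes no error. Otherwise it uses $M-s+r$ steps, and $r/(M-s+r)\le s/M$. By Lemma 4.1, the recorded vector has gap at most
$$\big(1+(4+4\sqrt2)\alpha\big)\tau,\qquad\alpha=\sqrt{\frac{s\log(2n)}{\gamma M}}.$$

Computing $\theta$ and $\Psi$ to polynomially many bits increases the rounding bound by a factor of at most $1.01$. Since $4+4\sqrt2<9.66$ and $\alpha\ge0.8/p$, the gap is at most $(1+10\alpha)\sigma_s(Y)$. The algorithm performs polynomially many linear programs and greedy steps. ∎

### A.4 Proof of Theorem 3.3

A Label Cover instance consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The value of the instance is the largest fraction of edges satisfied by one labeling.

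By [24, Corollary 1.4], for instances of size $N$ with $|\Sigma|\le N$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-5}$. Taking disjoint copies, we may assume $N\le|E|\le N^2$.

**A linear system.** Introduce $z_e\in\mathbb R^\Sigma$ for each edge $e=(u,v)$. Put
$$z_e^u=z_e,\qquad z_e^v(a')=\sum_{\pi_e(a)=a'}z_e(a).$$
For a vertex $x$, let $\bar z^x$ be the average of $z_e^x$ over the edges at $x$. The equations belonging to $e$ are
$$\sum_az_e(a)=1,\qquad z_e^u-\bar z^u=0,\qquad z_e^v-\bar z^v=0.$$
Write the whole system as $Az=y$. Every column of $A$ has $\ell_1$ norm at most $1+2+2=5$. If the value is $1$, the system has a $0/1$ solution with exactly one nonzero entry in each $z_e$.

**Lemma A.1.** Let $L\ge1$ and $\eta_0=1/64$. If the value is less than $1/(128L^2)$ and $\|z\|_0\le L|E|$, then $\|Az-y\|_2^2\ge\eta_0^2|E|/L$.

*Proof.* Suppose not. By Markov's inequality, at least half of the edges have $\|z_e\|_0\le4L$ and squared residual at most $4\eta_0^2/L$ in their own equations. Call these edges good. Give each vertex $x$ the list $\mathcal L_x=\{a:|\bar z^x(a)|\ge\eta_0/L\}$.

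Let $x$ be an endpoint of a good edge $e$. Then $\|z_e^x\|_0\le4L$ and $\|z_e^x-\bar z^x\|_2\le2\eta_0/\sqrt L$. At most $4L$ members of $\mathcal L_x$ can therefore lie outside the support of $z_e^x$, so $|\mathcal L_x|\le8L$. Moreover,
$$\sum_{a\notin\mathcal L_x}|z_e^x(a)|\le4L\cdot\frac{\eta_0}L+\sqrt{4L}\cdot\frac{2\eta_0}{\sqrt L}=8\eta_0.$$

If no $a\in\mathcal L_u$ had $\pi_e(a)\in\mathcal L_v$, we would obtain
$$1-2\eta_0\le\sum_az_e(a)=\sum_{a'\notin\mathcal L_v}z_e^v(a')+\sum_{\pi_e(a)\in\mathcal L_v}z_e(a)\le16\eta_0,$$
which is false. Hence independent uniform labels from the lists satisfy each good edge with probability at least $1/(64L^2)$. The value is then at least $1/(128L^2)$, a contradiction. ∎

**The columns.** Choose $J=2^b$ with $|E|\le J<2|E|$. The vector $\beta$ consists of $J$ separate copies of $z$. Its coordinates are indexed by $(i,e,a)\in\mathbb F_2^b\times E\times\Sigma$. Put $s=J|E|$.

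**The first block of rows.** Let $k$ be the largest power of two not exceeding $b$. Divide the copies into $k$ equal groups. Let $\rho_g(\beta)$ concatenate the residuals $Az-y$ of the copies in group $g$.

Take a polynomial-size, four-wise independent family $\mathcal W$ of sign vectors of the same length as $\rho_g$ [25]. Define $X'$ and $Y'$ by
$$(X'\beta-Y')_{\epsilon,\omega}=\frac15\sum_{g=1}^k\epsilon_g\langle\omega,\rho_g(\beta)\rangle,\qquad\epsilon\in\{\pm1\}^k,\ \omega\in\mathcal W.$$
Each coordinate of $\beta$ belongs to one copy, so $\|X'\|_\infty\le1$.

For uniform $\omega\in\mathcal W$, the variable $\langle\omega,\rho\rangle$ has second moment $\|\rho\|_2^2$ and fourth moment at most $3\|\rho\|_2^4$. By Hölder's inequality, its absolute mean is at least $\|\rho\|_2/\sqrt3$. Maximizing over $\epsilon$ and averaging over $\omega$ gives
$$\|X'\beta-Y'\|_\infty\ge\frac1{5\sqrt3}\sum_{g=1}^k\|\rho_g(\beta)\|_2. \tag{5}$$

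**The second block of rows.** Identify $E$ with a subset of $\mathbb F_2^b$. Identify $E\times\Sigma$ with a subset of $\mathbb F_2^{b'}$, with $b'$ minimal. Following the Maiorana–McFarland construction of bent functions, put
$$H_{(x,x'),(i,e,a)}=(-1)^{\langle i,x+e\rangle+\langle(e,a),x'\rangle},\qquad(x,x')\in\mathbb F_2^b\times\mathbb F_2^{b'}.$$
Up to sign, the columns of $H$ are distinct characters, so they are orthogonal.

Fix a rational $\theta>0$ with $2\gamma\le\theta^2\le\min(1,4\gamma)$. Let $n'$ be the number of rows of $X'$. Form $X$ by stacking $X'$ and $Jpn'$ copies of $\theta H$, and extend $Y'$ by zeros to form $Y$.

The copies of $\theta H$ occupy at least half of the rows. The first block contributes at most $pn'/n\le1/J$ to the operator norm of $X^TX/n$, and $1/J\le\gamma$ for large $N$. Hence $\gamma I\preceq X^TX/n\preceq5\gamma I$. Also $N\le n\le J^{C}$, so $k\ge c'\log n$ and $\log n=O(\log N)$.

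**Value one.** Use the same $0/1$ solution in every copy. The first block then has zero residual. In row $(x,x')$ of $H$, the sum over $i$ vanishes unless $e=x$. Hence $\|H\beta\|_\infty\le J$, and
$$\sigma_s(Y)\le\theta J\le\sqrt{8\gamma s}.$$

**Small value.** Let $\|\beta\|_0\le M=Ls$, where $1\le L\le(\log n)^2$. At least $k/2$ groups contain at most $2M/k$ nonzero entries. In each such group, at least half of the copies contain at most $4L|E|$ nonzero entries. For large $N$, Lemma A.1 applies with $4L$ in place of $L$. For these groups it gives
$$\|\rho_g(\beta)\|_2^2\ge\frac J{2k}\cdot\frac{\eta_0^2|E|}{4L}=\frac{\eta_0^2s}{8kL}.$$
By (5), $\sigma_M(Y)$ is at least an absolute constant times $\sqrt{ks/L}$. Dividing $Y$ by $\theta J$ gives cases (a) and (b). ∎

## B Proofs in Section 5

### B.1 Proof of Proposition 5.1

Fix a consistent set $T$ of size $t$, and put
$$Q=\sum_{v\in T}\varepsilon_v\varphi_{w_v},\qquad D=2\sqrt{t\log n}.$$
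Hoeffding's inequality and a union bound give $\|Q\|_\infty\le D$ with probability at least $1-2/n$. Assume this event and (3).

Since $r$ is odd, the function
$$g(y)=\frac Dr\sin\Big(r\arcsin\frac yD\Big)$$
is a polynomial of degree $r$ on $[-D,D]$. The bounds $0\le x-\sin x\le x^3/6$ for $x\ge0$ and $\arcsin x\le\pi x/2$ for $0\le x\le1$ give
$$|g(y)|\le\frac Dr,\qquad|g(y)-y|\le\frac{r^2|y|^3}{D^2}\qquad(|y|\le D). \tag{6}$$

Expand $g(Q)$ in characters. Only frequencies $w(k)$ with $k\in K_r$ and $\operatorname{supp}(k)\subset T$ occur, and different $k$ give different frequencies. A term with $|k|=1$ and $\operatorname{supp}(k)=\{v\}$ contains $\varepsilon_v$ to an odd power and every other sign to an even power. By symmetry among the members of $T$, there is a number $\lambda$ with
$$g(Q)-\lambda Q\in\operatorname{span}\mathcal D.$$
This difference is orthogonal to $Q$.

By (3), the joint moments of the $\varphi_{w_v}$ up to order four equal those of independent signs, or of cosines of independent uniform angles. Hence $\mathbb EQ^4\le3(\mathbb EQ^2)^2$. Using (6), (2) and $\mathbb EQ^2\le t$,
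$$|\lambda-1|=\frac{|\mathbb E\,Q(g(Q)-Q)|}{\mathbb EQ^2}\le\frac{3r^2t}{D^2}\le\frac12.$$

The function $Y-g(Q)/\lambda$ is a combination of the columns in $\mathcal D$ and the columns $\varphi_{w_v}$ with $v\notin T$. It uses at most $M$ columns, and its distance from $Y$ in the maximum norm is at most $2D/r$. ∎

### B.2 Proof of Lemma 5.2

Let $\xi\in(0,1)$ be a small constant, to be chosen in terms of $\epsilon_0$, and put $\Delta=\xi^3\ell^2/m$. We claim that fewer than $e^{-\Delta}|T|^8$ ordered tuples in $T^8$ are consistent.

**Entropy and information.** Suppose otherwise, and let $(V^1,\dots,V^8)$ be uniform among the consistent tuples. Write $H$ for entropy, $I$ for mutual information, and $V^{-j}$ for the seven members other than $V^j$. The joint entropy is at least $8\log|T|-\Delta$, and each member has entropy at most $\log|T|$. Thus
$$H(V^j\mid V^{-j})\ge\ell\log m-\Delta,\qquad I(V^j;V^{-j})\le\Delta.$$

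Choose independent uniform indices $i_1,\dots,i_8\in\{1,\dots,\ell\}$. Let $W$ consist of these indices and the eight prefixes $V^j_{<i_j}$. Put $Z_j=V^j_{i_j}\in\Omega$. By the chain rule,
$$H(Z_j\mid W)\ge\ell^{-1}H(V^j\mid V^{-j})\ge\log m-\xi^3, \tag{7}$$
where we used $\ell\le m$.

For $j\ne j'$, let $W'$ consist of the other six indices and prefixes. The chain rule in both arguments gives
$$I(Z_j;Z_{j'}\mid W)=\ell^{-2}I(V^j;V^{j'}\mid W')\le\ell^{-2}I(V^j;V^{-j})\le\xi^3/m. \tag{8}$$

**Removing conflicts.** Let $\mu_j$ be the conditional law of $Z_j$ given $W$. Let $x_{jj'}$ be the probability of a conflict under $\mu_j\otimes\mu_{j'}$. The true conditional law of $(Z_j,Z_{j'})$ has no conflicts. Its Kullback–Leibler divergence from the product is therefore at least $-\log(1-x_{jj'})\ge x_{jj'}$. By (8), the mean of $x_{jj'}$ is at most $\xi^3/m$.

Put $D_j=\{\omega\in\Omega:\mu_j(\omega)\ge\xi/m\}$. The set $D_j\times D_{j'}$ contains at most $x_{jj'}m^2/\xi^2$ conflicting pairs. Over all $28$ pairs $j<j'$, the mean number of conflicting pairs is thus at most $28\xi m$. Delete one member of each such pair from its set. This leaves sets $D'_j$ with no conflicts between different sets.

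**Counting what remains.** Call a clause *shared* if it occurs in at least two of the sets $D'_j$. All occurrences of a shared clause carry the same assignment, so it occurs at most eight times. Any two shared clauses have occurrences in different sets, so their assignments do not conflict. The shared clauses are therefore simultaneously satisfiable, and there are at most $(1-\epsilon_0)m$ of them.

Every other clause occurs at most seven times. Hence $\sum_j|D'_j|\le(8-\epsilon_0)m$, and the mean of $\frac18\sum_j|D_j|$ is at most $(1-\epsilon_0/8+4\xi)m$.

On the other hand, $\mu_j(\Omega\setminus D_j)\le7\xi$. Gibbs' inequality, with weight $1$ on $D_j$ and weight $\xi$ elsewhere, gives
$$H(\mu_j)\le\log(|D_j|+7\xi m)+7\xi\log(1/\xi).$$
Average over $j$ and $W$, and apply Jensen's inequality and (7). We obtain
$$-\xi^3\le\log(1-\epsilon_0/8+11\xi)+7\xi\log(1/\xi).$$
This is false for small $\xi$, which proves the claim.

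**Larger subsets.** Since $\Delta\ge\xi^3(\log m)^2$, we have $e^{-\Delta}\le m^{-16}$ for large $m$. A consistent $j$-tuple contains $\lfloor j/8\rfloor$ disjoint consistent blocks of length eight. For $j\ge8$, the number of such tuples is therefore at most $m^{-16\lfloor j/8\rfloor}|T|^j\le(|T|/m)^j$. ∎

### B.3 Proof of Lemma 5.3

**Truncated products.** Fix an integer $t'\in[t,P]$, and put $a=\sqrt{\log n/(500t')}\le1/4$ and $\delta=n^{-0.01}$. Let $h_v=\chi_{w_v}$ if $q=2$, and $h_v=\chi_{w_v}+\chi_{-w_v}$ otherwise.

For every sequence $A$ of distinct members of $V$, define the eight functions $f_b$ recursively. Start with $f_b=1$. When $v$ is appended to $A$, put
$$f_b^+=f_b\,(1+b\varepsilon_vh_v)$$
and replace $f_b$ by $f_b^+\mathbf 1\{f_b^+\le n^{0.02}\}$. These functions are even and take values in $[0,n^{0.02}]$.

Let $\mathcal S_A$ consist of zero and all $u\in G$ such that $|\hat f_b(u)|>\delta$ or $|\widehat{f_b^2}(u)|>\delta$ for some $b$. This set is symmetric. By Parseval's identity,
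$$|\mathcal S_A|\le1+16n^{0.08}\delta^{-2}\le n^{0.11}.$$
Call $v\notin A$ *blocked* if there is $k\in K_{2r}$ with $k_v\ne0$ and $w(k)\in\mathcal S_A+\mathcal S_A$. Call such a $k$ a *witness* for $v$.

**Few members are blocked.** We show that, with probability $1-o(1)$, fewer than $t'/2$ members of $V$ are blocked, for every $t'$ and every sequence $A$ of length at most $t'$.

Suppose that at least $t'/2$ are blocked, and put $L=\lceil t'/(4r)\rceil$. Each witness has support of size at most $2r$. We can therefore choose witnesses $k^1,\dots,k^L$ in turn so that each has a nonzero coordinate outside $A$ and outside all earlier supports. Their restrictions to $V\setminus A$ are linearly independent.

Fix $t'$, $A$ and such a list. Condition on all signs and on $(w_v)_{v\in A}$. This determines $\mathcal S_A$, while $w(k^1),\dots,w(k^L)$ remain independent and uniform. They all lie in $\mathcal S_A+\mathcal S_A$ with probability at most $n^{-0.78L}$.

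There are at most $n^{0.002L}$ lists. There are at most $(P+1)^{t'}\le(3P)^{4rL}\le n^{0.004L}$ sequences $A$. Summing also over $t'$ bounds the failure probability by $Pn^{-0.77}=o(1)$.

**Greedy selection.** Assume this event and (3). Given $T$, take $t'=|T|$. While $|A|<t'/2$, some member of $T\setminus A$ is unblocked, and we append it. We show by induction that after $i$ steps, (i) and (ii) hold with $4i\delta$ in place of $\eta$. This suffices because $4P\delta\le\eta$. The case $i=0$ follows from (3).

Let $v$ be the next member. Since $\pm w_v\notin\mathcal S_A$ and $|h_v|\le2$,
$$\mathbb E(f_b^+)^2\le(1+4b^2)\,\mathbb Ef_b^2+4b\delta.$$
Truncation does not increase the second moment. Hence, at every step,
$$\mathbb E(f_b^+)^2\le e^{4a^2t'}(1+t'\delta)\le2n^{0.008}.$$
Truncation therefore removes mass at most $2n^{0.008-0.02}\le\delta$, and changes each Fourier coefficient by at most $\delta$.

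It remains to consider the multiplication, for which
$$\widehat{f_b^+}(u)=\hat f_b(u)+b\varepsilon_v\sum_{z\in\{\pm w_v\}}\hat f_b(u+z). \tag{9}$$
The sum has one term when $q=2$ and two terms otherwise.

For (i), take $u=w(k)$ with $k\in K_r$. The arguments on the right of (9) have the form $w(k')$, where $k'\in K_{r+1}$ agrees with $k$ off $v$. If $k'_v\ne0$, then $|\hat f_b(w(k'))|\le\delta$ because $v$ is unblocked. One $k'$ has $k'_v=0$ when $k_v\in\{0,\pm1\}$, and none does otherwise. That $k'$ lies in $K_r$, and by induction its term is within $4i\delta$ of $\pi_{A\cup\{v\},b}(k)$. Thus the multiplication increases the error by at most $3\delta$.

For (ii), the differences between the arguments in (9) are $\pm w_v$ and, when $q\ne2$, also $\pm2w_v$. None lies in $\mathcal S_A+\mathcal S_A$. So at most one argument lies in $\mathcal S_A$, and each other term has size at most $\delta$.

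Let $u\notin\{0\}\cup\{\pm w_{v'}:v'\in A\cup\{v\}\}$. By induction, the first term in (9) has size at most $b^2+4i\delta$. Since $u\pm w_v\ne0$, the two inductive hypotheses give $|\hat f_b(u\pm w_v)|\le b+4i\delta$. Each remaining term therefore also has size at most $b^2+4i\delta$. Hence
$$|\widehat{f_b^+}(u)|\le b^2+4i\delta+3\delta.$$
Adding the truncation error completes the induction. ∎

### B.4 Proof of Proposition 5.4

Assume (3) and the conclusion of Lemma 5.3. Let $\|\beta\|_0\le M$ and $R=Y-X\beta$. Deleting any sine columns replaces $R$ by its even part and does not increase $\|R\|_\infty$. We may thus assume that only columns $\varphi_w$ are used.

If a column of $\mathcal D$ is unused, then $\|R\|_\infty\ge n/2\ge\sqrt{t\log n}$. Assume that all of them are used. Let $T$ be the set of $v$ for which $\varphi_{w_v}$ is unused. By (4), $|T|\ge t$, and at most $|T|-t$ used columns lie outside $\mathcal D\cup\{\varphi_{w_v}:v\in V\}$. Let $U$ be the symmetric set of their frequencies, so that $|U|\le2|T|$. Then
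$$R=\sum_{v\in T}\varepsilon_v\varphi_{w_v}+R',$$
where the frequencies of $R'$ lie in
$$Z=\mathcal F\cup\{\pm w_v:v\notin T\}\cup U.$$
The two summands are orthogonal, so $\mathbb E(R')^2\le\|R\|_\infty^2$.

Take $A$, $a$ and the functions $f_b$ from Lemma 5.3. Let the absolute constants $\omega_1,\dots,\omega_8$ solve the Vandermonde system
$$\sum_{i=1}^8\omega_i(i/8)^j=\mathbf 1\{j=1\},\qquad0\le j\le7.$$
Put $f=\sum_i\omega_if_{ia/8}$. Each $f_b$ is nonnegative with mean at most $1+\eta$, so $\mathbb E|f|=O(1)$. Lemma 5.3 also gives the following.

- For $v\in V$, we have $\hat f(\pm w_v)=a\varepsilon_v\mathbf 1\{v\in A\}+O(\eta)$.
- For $w(k)\in\mathcal F$, we have $\hat f(w(k))=O(\eta)$ unless $k$ has entries in $\{0,\pm1\}$ and its support is a consistent subset of $A$ of some size $j\ge8$. In that case $\hat f(w(k))=O(a^j+\eta)$.
- For $u\in U$, we have $\hat f(u)=O(a^2+\eta)$.

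A support of size $j$ carries at most $2^j$ sign patterns. By Lemma 5.2,
$$\sum_{u\in Z}|\hat f(u)|^2=O\left(\sum_{j\ge8}\Big(\frac{2a^2|T|}m\Big)^j+|T|a^4+|Z|\eta^2\right)=O(1).$$
Here we used $a^2|T|=(\log n)/500$, $\log n\le m$, $|T|\ge m^2$ and $|Z|\le2n^{0.001}$. By the Cauchy–Schwarz inequality, $|\mathbb EfR'|=O(\|R\|_\infty)$. Consequently
$$a|A|-O(|T|\eta)\le\mathbb E\Big[f\sum_{v\in T}\varepsilon_v\varphi_{w_v}\Big]\le|\mathbb EfR|+|\mathbb EfR'|=O(\|R\|_\infty).$$
The left side is at least $\frac12\sqrt{t\log n/500}-o(1)$, which proves the proposition. ∎

### B.5 Proof of Theorem 3.4

Take $C=c_0+5$, and suppose that an algorithm with the stated guarantee exists. Given a formula with $N$ clauses, construct (4) and run the algorithm. By (2), this takes time $n^{O(1)}=2^{o(N)}$, and the approximation factor is $o(r)$.

If the formula is satisfiable, Proposition 5.1 shows that the output is $M$-sparse and has gap $o(\sqrt{t\log n})$ with probability at least $2/3-o(1)$. Otherwise, Proposition 5.4 shows that, with probability $1-o(1)$, every $M$-sparse vector has gap at least $c\sqrt{t\log n}$.

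Rounding the trigonometric values does not affect this separation. Indeed, $X^TX\succeq nI/2$, so every $\beta$ whose gap is at most $n$ has norm $n^{O(1)}$.

Checking the sparsity and the gap of the output, with a constant number of repetitions, therefore decides satisfiability with bounded error in time $2^{o(N)}$. This contradicts rETH. ∎
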